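# An Elementary Proof of Causally Fair Strong Duality for Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (DRO) can promote individual fairness when its transport cost assigns distance zero to counterfactual twins. Ehyaei, Farnadi and Samadi base this approach on a strong duality theorem, which they derive from the Blanchet–Murthy duality by a change of variables and a disintegration. The shortest general route we know, due to Zhang, Yang and Gao, applies the Legendre transform twice and needs a separately verified interchangeability principle. We give a complete proof in about one page. We first reduce the adversary's destinations to a single sequence. Next, we write down an optimal multiplier and verify it by mixing two transport plans. Finally, we send each individual to the best entry of a finite list. The only convergence theorem used is monotone convergence. The proof also shows that the dual infimum is attained and that the loss need not be semicontinuous.

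## 1 Introduction

A learned decision rule may treat two people differently because of a sensitive attribute, either directly or through the features that the attribute influences. **Individual fairness** [1] asks that similar people be treated similarly. **Counterfactual fairness** [2] compares a person with the version of that person obtained by intervening on the sensitive attribute.

**Wasserstein DRO** turns such requirements into a training objective, by letting an adversary move the data at a cost given by a fair metric [3]. Ehyaei, Farnadi and Samadi [4] take this cost from a **structural causal model (SCM)**. Their central result is the causally fair strong duality theorem [4, Thm. 1], which expresses the worst-case loss as a minimization over one scalar. The proofs of their regularization formulas and their finite sample guarantee all draw on it.

A proof of this duality has two tasks. It must find a multiplier for the transport budget, and it must turn pointwise near-maximizers into a measurable transport plan. These tasks are usually assigned to a convex duality theorem and a measurable selection theorem. We do both by explicit constructions. The comparison with earlier proofs is in Section 4.1, after the statement.

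### 1.1 Our Contributions

The contribution is the proof, given in full in Appendix B.1. It uses no lemma of [4] and no duality, minimax, separation, disintegration or selection theorem. In summary, we:

- Prove the duality for every reference distribution, every $p\in[1,\infty)$ and every integrable Borel loss, including the case of an infinite worst-case loss (Thm. 1).
- Give an optimal multiplier as an infimum of slopes (Eq. 7).
- Replace measurable selection by a maximum over a finite list (Steps 1 and 4 of the proof).

## 2 Preliminaries & Notations

**Data Model.** Features lie in a Borel set $\mathcal V\subseteq\mathbb R^n$, and $\mathcal P(\mathcal V)$ denotes the Borel probability measures on it. The features follow an **additive noise model (ANM)** $\mathcal M$ on a directed acyclic graph,
$$
\mathbf V_i:=f_i(\mathbf V_{\mathrm{Pa}(i)})+\mathbf U_i,\qquad i=1,\dots,n,
$$
with Borel functions $f_i$. The coordinates in $\mathcal I\subseteq\{1,\dots,n\}$ are sensitive, and $v_{\mathcal I}$ takes values in $\mathcal A$. The non-sensitive noise of an individual $v$ is
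$$
x(v):=\big(v_i-f_i(v_{\mathrm{Pa}(i)})\big)_{i\notin\mathcal I}\in\mathcal X=\mathbb R^m .
$$
The **semi-latent map** is $g(v):=(v_{\mathcal I},x(v))$. Solving the non-sensitive equations in topological order recovers $v$ from $g(v)$. As in [4], the feature space contains all counterfactuals, so $g:\mathcal V\to\mathcal A\times\mathcal X$ is a bijection. If the noise is confined to a subset of $\mathbb R^m$, one allows only the shifts that stay in that subset, and nothing below changes.

**Counterfactuals.** The **twin** $\ddot v_a$ results from setting the sensitive attributes to $a$ while keeping the other equations and their noise. The **parent-free model** $\mathcal M_0$ treats the sensitive attributes as exogenous. Its shift counterfactual $\mathrm{CF}_0(v,\Delta)$ keeps them fixed and adds $\Delta\in\mathcal X$ to the non-sensitive equations. In terms of $g$, these two definitions read
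$$
\ddot v_a=g^{-1}\big(a,x(v)\big),\qquad \mathrm{CF}_0(v,\Delta)=g^{-1}\big(v_{\mathcal I},x(v)+\Delta\big). \tag{1}
$$
They apply whether or not the sensitive attributes have parents in $\mathcal M$.

**Distributional Robustness.** Let $\Gamma(\mathbb P,\mathbb Q)$ be the set of couplings of $\mathbb P$ and $\mathbb Q$. For a dissimilarity function $d$, the transport cost and the ambiguity set are
$$
W_{d,p}(\mathbb P,\mathbb Q):=\inf_{\pi\in\Gamma(\mathbb P,\mathbb Q)}\big(\mathbb E_{\pi}[d^p(v,w)]\big)^{1/p},\qquad
\mathbb B_\delta(\mathbb P):=\{\mathbb Q\in\mathcal P(\mathcal V):W_{d,p}(\mathbb P,\mathbb Q)\le\delta\}.
$$

## 3 Causally Fair Dissimilarity Function

The **causally fair dissimilarity function (CFDF)** of [4] compares two individuals through their non-sensitive noise alone. We work in the setting of [4, Assumption 1].

**Assumption 1.**

(i) $\mathcal M$ is an ANM with semi-latent map $g$.

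(ii) For some norm on $\mathcal X$, the CFDF is
$$
d(v,w)=\|x(v)-x(w)\|. \tag{2}
$$

(iii) The ambiguity set is $\mathbb B_\delta(\mathbb P)$, with $p\in[1,\infty)$ and $\delta>0$.

The assumption in [4] also gives infinite cost to a change of label. The duality theorem concerns functions on $\mathcal V$, so labels do not enter it. Label-dependent losses are discussed in Appendix B.2.

By (1), twins are at distance zero, so $d$ is only a pseudometric. It need not be continuous on $\mathcal V\times\mathcal V$ either, since the $f_i$ may jump. What we use is that the penalized loss $\psi(w)-\lambda d^p(v,w)$ is a continuous function of the pair $(x(w),\psi(w))\in\mathbb R^{m+1}$, whatever $\psi$ and the $f_i$ are.

## 4 Causally Fair Distributionally Robust Optimization

The following statement contains [4, Thm. 1], because upper semicontinuous functions are Borel.

**Theorem 1 (Causally Fair Strong Duality).** *Under Assumption 1, let $\mathbb P\in\mathcal P(\mathcal V)$, and let $\psi:\mathcal V\to\mathbb R$ be Borel and $\mathbb P$-integrable. Then*
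$$
\sup_{\mathbb Q\in\mathbb B_\delta(\mathbb P)}\mathbb E_{\mathbb Q}[\psi]
=\min_{\lambda\ge0}\Big\{\lambda\delta^p+\mathbb E_{v\sim\mathbb P}\Big[\sup_{a\in\mathcal A}\psi_\lambda(\ddot v_a)\Big]\Big\}, \tag{3}
$$
*where both sides may equal $+\infty$, and*
$$
\psi_\lambda(v):=\sup_{\Delta\in\mathcal X}\big\{\psi(\mathrm{CF}_0(v,\Delta))-\lambda\,d^p(v,\mathrm{CF}_0(v,\Delta))\big\}. \tag{4}
$$

**Remark 1.** The penalty in (4) is printed as $\lambda^p d$ in [4, Thm. 1]. This is a misprint for $\lambda d^p$, the form used in the remark that follows the theorem there. Positivity of $\delta$ is left implicit in [4]. Appendix A shows that the statement is false with $\lambda^pd$, and false with $\delta=0$.

**Remark 2.** The supremum in (3) runs over those $\mathbb Q$ for which $\mathbb E_{\mathbb Q}[\psi]$ is defined. Any other convention for $\infty-\infty$ gives the same value. Indeed, the proof shows that all these expectations are defined when the right side is finite. It also shows that the distributions under which $\psi$ is integrable always suffice to approach the right side.

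**Remark 3.** The idea of the proof is as follows. A transport plan that leaves part of the budget unspent has a shortfall from the optimal value. Take as multiplier the smallest shortfall per unit of unspent budget. No plan that overspends can exceed the optimal value at a higher rate, since otherwise a mixture of two plans would meet the budget and beat the optimum. At this price, therefore, the budget constraint can be dropped, and each individual can be moved separately to the best available destination.

**Example 1.** Take one sensitive level and $f=0$, so that $\mathcal V$ is identified with $\mathbb R$ and $d(v,w)=|v-w|$. Let $\mathbb P$ be the point mass at $0$, let $\psi$ be the indicator of $\{1\}$, and let $p=1$ and $\delta=1/2$. The dual objective is $\lambda/2+(1-\lambda)_+$, with minimum $1/2$ at $\lambda=1$.

Both devices of the proof appear here. No deterministic move within the budget reaches the point $1$, but the equal mixture of staying and moving to $1$ has value $1/2$. Also, a dense sequence in $\mathcal V$ can miss the point $1$, whereas a sequence that is dense in the graph of $\psi$ must contain $(1,1)$.

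### 4.1 Related Works

**Causally Fair DRO.** The model and formula (3) are due to [4]. The proof there moves to the semi-latent space, disintegrates couplings to remove the sensitive coordinates, and invokes the duality theorem of Blanchet and Murthy [5]. Sensitive attributes with parents are treated as a second case. The first equality of suprema in our Eq. 5 is the observation made for independent features in [4, Remark 2].

**Strong Duality Theorem.** Mohajerin Esfahani and Kuhn [6] treat empirical reference distributions by conic duality. Blanchet and Murthy [5] use Fenchel duality on compact spaces, followed by an approximation argument. Gao and Kleywegt [7] construct nearly worst-case distributions from optimality conditions for the dual. Sinha et al. [8] combine infinite-dimensional Lagrangian duality with the theory of normal integrands.

**Short Proofs.** The closest work, and the simplest earlier proof we know, is that of Zhang, Yang and Gao [9]. It is also the proof adopted in the survey [10, Thm. 4.18]. They show that the worst-case loss is concave in the budget, compute its Legendre transform, and apply the biconjugation theorem. Auxiliary lemmas handle $\lambda=0$ and attainment.

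Their result is conditional on an interchangeability principle. They verify it on Polish spaces by measurable projection and selection theorems [9, Example 2], and for powers of a metric in a separate proposition [9, Prop. 2]. Their theorem allows measurable losses and costs that vanish off the diagonal. Hence Theorem 1, including attainment and the removal of semicontinuity, can also be deduced from [9] and Eq. 1.

We owe to [9] the division of the problem into a scalar convexity argument and an interchange of supremum and expectation. The simplification lies in how each part is carried out:

| Task | Route through [9] | This paper |
|---|---|---|
| Measurability of the inner supremum | Projection theorem, or an adaptation of their Prop. 2 | The supremum is countable |
| Optimal multiplier | Concave value function, two Legendre transforms, attainment argument | One formula, checked on a mixture of two plans |
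| Interchange of supremum and expectation | Selection theorem, or an adaptation of their Prop. 2 | Best entry of a finite list |
| The case $\lambda=0$ | Separate semicontinuity lemma | No separate case |

Recent extensions keep the same division. Ichiba and Shi [11] handle several budgets with a supporting hyperplane and a universally measurable selection. Chen and Roth [12] handle conditional moment constraints by perturbation duality, with interchangeability as a separate step.

**Classical Ingredients.** The comparison of slopes in our Step 3 is the one-dimensional extension step in the usual proof of the Hahn–Banach theorem [13, Thm. 3.2]. Choosing the first good element of a countable family is a standard device in the theory of measurable selections and interchange rules [14, Ch. 14]. Neither device is new. Here we apply the second to a sequence that is dense among the pairs $(x(w),\psi(w))$, so that one sequence serves every individual, every twin and every multiplier.

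## 5 Discussion and Limitations

Causally fair strong duality follows from the separability of Euclidean space, a mixture of two plans and monotone convergence. No compactness of $\mathcal A$, moment condition on $\mathbb P$, growth condition on $\psi$ or independence of the noise is needed.

The norm in (2) can be replaced, with the same proof, by any finite continuous nonnegative function on $\mathcal X\times\mathcal X$ that vanishes on the diagonal. Dissimilarities on $\mathcal X$ that are discontinuous or take the value $+\infty$, such as some of those mentioned in [4, Remark 1], lie outside Assumption 1. For them a single sequence of destinations may not suffice, and the more general theory of [5, 9] remains the appropriate tool. Like [4, Thm. 1], our theorem does not assert that a worst-case distribution exists.

## Appendix A. Supplementary Theoretical Details

The two examples below justify Remark 1 and are not used in the proof. In both, $\mathcal V=\mathbb R$, $d(v,w)=|v-w|$ and $\mathbb P$ is the point mass at $0$, as in Example 1.

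**The Exponent.** Let $p=2$ and $\psi(v)=v$. The left side of (3) equals $\delta$, by the Cauchy–Schwarz inequality and the point mass at $\delta$. With the penalty $\lambda^2|\Delta|$, the inner supremum would be $0$ for $\lambda\ge1$ and $+\infty$ otherwise. The right side would then equal $\delta^2$.

**The Radius.** Let $\delta=0$ and $\psi(v)=|v|^{p+1}$. The ambiguity set is $\{\mathbb P\}$, so the left side of (3) is $0$. The right side is $+\infty$, since $\psi_\lambda(0)=+\infty$ for every $\lambda$. The failure of duality at radius zero is also noted in [9, Remark 3].

## Appendix B. Proof Section

### B.1 Proof of Theorem 1

Write $r:=\delta^p$ and $\varphi_\lambda(v,w):=\psi(w)-\lambda d^p(v,w)$.

**Step 1: One sequence of destinations.** By (1), the point
$$
w=\mathrm{CF}_0(\ddot v_a,\Delta)=g^{-1}(a,x(v)+\Delta)
$$
runs over all of $\mathcal V$ as $(a,\Delta)$ varies. Moreover $d(\ddot v_a,w)=d(v,w)$, because $x(\ddot v_a)=x(v)$.

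Every subset of $\mathbb R^{m+1}$ is separable, so we can choose $w_1,w_2,\ldots\in\mathcal V$ such that the pairs $(x(w_k),\psi(w_k))$ are dense in $\{(x(w),\psi(w)):w\in\mathcal V\}$. Since $\varphi_\lambda(v,w)$ is a continuous function of $(x(w),\psi(w))$, we obtain for all $v$ and $\lambda$
$$
\Psi_\lambda(v):=\sup_{a\in\mathcal A}\psi_\lambda(\ddot v_a)=\sup_{w\in\mathcal V}\varphi_\lambda(v,w)=\sup_{k\ge1}\varphi_\lambda(v,w_k). \tag{5}
$$
Thus $\Psi_\lambda$ is Borel, and the choice $w=v$ gives $\Psi_\lambda\ge\psi$. The dual objective $D(\lambda):=\lambda r+\mathbb E_{\mathbb P}[\Psi_\lambda]$ is therefore well defined in $(-\infty,+\infty]$.

**Step 2: Weak duality.** Suppose $D(\lambda)<\infty$, and let $\mathbb Q\in\mathbb B_\delta(\mathbb P)$. For $\varepsilon>0$, take $\pi\in\Gamma(\mathbb P,\mathbb Q)$ with $\mathbb E_\pi[d^p]\le r+\varepsilon$. By (5),
$$
\psi(w)\le\Psi_\lambda(v)+\lambda d^p(v,w),
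$$
and the right side is $\pi$-integrable. So $\mathbb E_{\mathbb Q}[\psi]$ is defined and is at most $D(\lambda)+\lambda\varepsilon$. Letting $\varepsilon\to0$ gives
$$
\sup_{\mathbb Q\in\mathbb B_\delta(\mathbb P)}\mathbb E_{\mathbb Q}[\psi]\le D(\lambda), \tag{6}
$$
which holds trivially if $D(\lambda)=\infty$.

**Step 3: The multiplier.** A *plan* is a probability measure $\pi$ on $\mathcal V\times\mathcal V$ with first marginal $\mathbb P$ under which $d^p(v,w)$ and $\psi(w)$ are integrable. Its cost is $C_\pi:=\mathbb E_\pi[d^p(v,w)]$ and its value is $J_\pi:=\mathbb E_\pi[\psi(w)]$. Mixtures of two plans are plans, and staying in place ($w=v$) is a plan of cost $0<r$. Let
$$
S:=\sup\{J_\pi:\ C_\pi\le r\}.
$$
A plan of cost at most $r$ has its second marginal in $\mathbb B_\delta(\mathbb P)$, so $S$ is at most the left side of (6). It therefore suffices to find $\lambda^*\ge0$ with $D(\lambda^*)\le S$. If $S=\infty$, any $\lambda^*$ will do. Otherwise, put
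$$
\lambda^*:=\inf\Big\{\frac{S-J_\sigma}{r-C_\sigma}:\ \sigma\text{ a plan with }C_\sigma<r\Big\}\in[0,\infty). \tag{7}
$$
We claim that
$$
J_\pi+\lambda^*(r-C_\pi)\le S\qquad\text{for every plan }\pi. \tag{8}
$$
For $C_\pi<r$ this follows from the definition of $\lambda^*$, and for $C_\pi=r$ from that of $S$. For $C_\pi>r$, take any plan $\sigma$ with $C_\sigma<r$. Mix $\pi$ and $\sigma$ with weights proportional to $r-C_\sigma$ and $C_\pi-r$, respectively. The mixture costs exactly $r$, so its value is at most $S$:
$$
(r-C_\sigma)(J_\pi-S)+(C_\pi-r)(J_\sigma-S)\le0,
\qquad\text{that is,}\qquad
\frac{J_\pi-S}{C_\pi-r}\le\frac{S-J_\sigma}{r-C_\sigma}.
$$
Taking the infimum over $\sigma$ proves (8).

**Step 4: The best entry of a finite list.** Fix $K\in\mathbb N$. From the list $v,w_1,\dots,w_K$, delete every $w_k$ with $d(v,w_k)>K$. Let $T_K(v)$ be the first maximizer of $\varphi_{\lambda^*}(v,\cdot)$ among the remaining entries. The map $T_K$ is Borel, as it is determined by finitely many comparisons of Borel functions. It satisfies
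$$
d(v,T_K(v))\le K,\qquad |\psi(T_K(v))|\le|\psi(v)|+\max_{k\le K}|\psi(w_k)|.
$$
Hence the law of $(v,T_K(v))$ under $\mathbb P$ is a plan, and (8) gives
$$
\lambda^*r+\mathbb E_{v\sim\mathbb P}\big[\varphi_{\lambda^*}(v,T_K(v))\big]\le S.
$$
For each $v$, the lists grow with $K$, always contain $v$, and eventually contain each $w_k$. So the integrands are bounded below by the integrable function $\psi$, and by (5) they increase to $\Psi_{\lambda^*}$. Monotone convergence yields $D(\lambda^*)\le S$. ∎

### B.2 Label-Dependent Losses

This extension is not part of Theorem 1, but it is the form used in learning problems. Let $\mathbb P$ be a distribution of pairs $(v,y)$, let $\ell(v,y)$ be a real-valued, Borel, $\mathbb P$-integrable loss, and give infinite cost to a change of label. A coupling of finite cost then keeps $y$ fixed, so it is a law of triples $(v,y,w)$.

Replace $\psi(w)$ by $\ell(w,y)$ throughout, and let $T_K$ depend on $(v,y)$. Steps 2–4 are unchanged, provided one sequence $(w_k)$ satisfies (5) for almost every label. This holds in each of the following cases:

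- The label distribution is concentrated on a countable set, as in classification and for every empirical distribution. Merge the sequences that Step 1 gives for the individual labels.
- The function $u\mapsto\ell(g^{-1}(u),y)$ is continuous for each $y$. Choose the $w_k$ so that the points $g(w_k)$ are dense in $\mathcal A\times\mathcal X$.

In both cases (3) holds, with (4) applied to $\ell(\cdot,y)$ and the expectation taken over $(v,y)\sim\mathbb P$.
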